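# Optimal PAC-Bayes Bounds for Non-IID Data: The Cost of the Kullback–Leibler Term for Stationary β- and φ-Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ralaivola, Szafranski and Stempfel gave PAC-Bayes bounds for stationary β-mixing and φ-mixing processes. In both, the Kullback–Leibler term and the confidence term are divided by the same effective sample size. We determine the smallest possible cost of the Kullback–Leibler term, up to universal constants and for every mixing rate. One family of processes supplies the lower bounds, and two new PAC-Bayes bounds attain them.

Under β-mixing, the cost is an explicit function of $m/\mathrm{KL}$ and of the risk. For $\beta(k)\asymp k^{-\alpha}$ and zero training error, it is $(\mathrm{KL}/m)^{\alpha/(\alpha+1)}$. Under φ-mixing, the optimal coefficient of $\mathrm{KL}/m$ is of order $\min_a a/(1-\varphi(a))$, in place of $(1+2\sum_k\varphi(k))^2$. Thus every φ-mixing process, however slowly it mixes, pays for complexity at the IID rate. Its long memory enters only through an additive term free of $\mathrm{KL}$.

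## 1. Introduction

### 1.1 Background

A PAC-Bayes bound controls the generalization gap of a Gibbs classifier through a complexity term $\mathrm{KL}(Q\|P)$ and a confidence term $\ln(1/\delta)$. For IID data, both are divided by the sample size $m$. Ralaivola, Szafranski and Stempfel (2010) showed that for dependent data one may divide by $m/\chi^*$ instead, where $\chi^*$ is the fractional chromatic number of a dependency graph. They deduced a bound for β-mixing processes and proved one of the same shape for φ-mixing processes.

A bound of this shape multiplies the price of dependence by the complexity of the posterior. We ask how much of this product is necessary.

### 1.2 Contribution

We answer this question for both mixing bounds.

- For β-mixing, Theorem 3 gives a lower bound for every sequence of coefficients, every complexity and every risk level. Theorem 4 matches its dependence on $\mathrm{KL}$.
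- For φ-mixing, Theorems 8 and 9 show that the optimal coefficient of $\mathrm{KL}/m$ is determined by a single lag. No decay rate is needed.

The φ-mixing upper bound rests on a geometric fact (Lemma 12). Given the past, the expected centered loss of a future block, viewed as a vector indexed by classifiers, lies in the sum of a cube and an ellipsoid. The cube does not grow with the block. The ellipsoid does, but its contribution can be bounded for all classifiers at once with no complexity term.

### 1.3 Related Results

The block method for β-mixing data goes back to Berbee (1979) and Yu (1994). Doukhan, Massart and Rio (1995) combined it with variance bounds to control empirical processes, and Deb and Mukherjee (2024) treated nonsummable coefficients. For finite classes and in expectation, an upper bound with our β-mixing rate follows from their methods. Our contributions here are the matching lower bound for every sequence of coefficients, and a high-probability bound in which the confidence level does not degrade that rate. Alquier and Guedj (2018) allow weaker mixing conditions, with $f$-divergences in place of $\mathrm{KL}$.

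For uniformly mixing data, the bounds of Alquier and Wintenberger (2012) and of Alquier, Li and Wintenberger (2013) reach the IID rate under summability conditions on the dependence coefficients. The exponential inequality of Peligrad, Utev and Wu (2007) needs only $\sum_k\varphi(k)/\sqrt k<\infty$; see Dedecker et al. (2009). Abélès, Clerico and Neu (2025) allow any decay, with a gap of order $\sqrt{a\,\mathrm{KL}/m}+\varphi(a)$ for a chosen lag $a$. When φ decays slowly, none of these results gives a bounded coefficient for $\mathrm{KL}/m$. Close in spirit is the work of Ziemann et al. (2024), who confine the direct effect of mixing to higher-order terms in least squares regression.

Our examples are discrete dead-leaves processes. The use of long constant stretches to test mixing conditions is classical (Davydov, 1973). In Section 4 we borrow the dyadic martingale decomposition of Peligrad, Utev and Wu (2007), and a stopping argument of the kind used by Peligrad (1985).

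### 1.4 Organization of the Paper

Section 2 recalls the bounds under study. Sections 3 and 4 treat β-mixing and φ-mixing. Section 5 works out special cases, and the appendix collects standard tools.

## 2. PAC-Bayes Bounds for Mixing Processes

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary process in a standard Borel space, and let $\mathcal F_t=\sigma(Z_s:s\le t)$. The sample is $Z_1,\dots,Z_m$. The loss $r(h,z)\in[0,1]$ of $h\in\mathcal H$ is jointly measurable. All our lower bounds use binary classification with the 0-1 loss. We write

$$R(h)=\mathbb E\,r(h,Z_1),\qquad \hat R(h)=\frac1m\sum_{t=1}^m r(h,Z_t),\qquad e_Q=\mathbb E_{h\sim Q}R(h),\qquad \hat e_Q=\mathbb E_{h\sim Q}\hat R(h).$$

We abbreviate $\mathrm{KL}(Q\|P)$ to $\mathrm{KL}$ and set $J=\lfloor\log_2m\rfloor+1$.

The β-coefficient at lag $k$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws. The φ-coefficient is the supremum of $|\mathbb P(B\mid A)-\mathbb P(B)|$ over $A\in\mathcal F_0$ of positive probability and $B\in\sigma(Z_t:t\ge k)$.

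A *profile* is a nonincreasing sequence in $[0,1]$, indexed by $k\ge0$ and equal to $1$ at $k=0$. A process *obeys* a profile β (or φ) if its coefficient at each lag $k\ge1$ is at most $\beta(k)$ (or $\varphi(k)$).

**Theorem 1 (Ralaivola et al., 2010).** *Fix a prior $P$. If the process obeys β, $m=2\mu b$ and $\delta>2(\mu-1)\beta(b)$, then with probability at least $1-\delta$,*

$$\forall Q,\quad \mathrm{kl}(\hat e_Q\|e_Q)\le\frac1\mu\left[\mathrm{KL}+\ln\frac{2(\mu+1)}{\delta-2(\mu-1)\beta(b)}\right].\tag{1}$$

*If it obeys φ and $m>2\Lambda^2$, where $\Lambda=1+2\sum_{k=1}^m\varphi(k)$, then with probability at least $1-\delta$,*

$$\forall Q,\quad|\hat e_Q-e_Q|^2\le\frac{2\Lambda^2}{m-2\Lambda^2}\left[\mathrm{KL}+\ln\frac m{\Lambda^2\delta}\right].\tag{2}$$

Here $\mathrm{kl}$ is the divergence between Bernoulli laws. We use this theorem only for comparison.

## 3. Optimal Bounds for β-Mixing Processes

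### 3.1 Lower and Upper Bounds

**Definition 2 (Rate of a profile).** For $p\in[0,1]$, real $n>0$ and integers $a\ge1$, let

$$V_a(p)=\sum_{k=0}^{a-1}\min\{p,\beta(k)\},\qquad \rho(n,p)=\inf_{a\ge1}\left\{\sqrt{\frac{V_a(p)}n}+\frac an+\beta(a)\right\}.$$

**Theorem 3 (β-mixing lower bound).** *Let β be any profile and let $4\le d\le m$ be integers. Each of the following holds for some process obeying β.*

*(i) Given $p\in[d/m,1]$, there are $2^d$ classifiers, all of risk at most $p$, such that with probability at least $d/(d+4\cdot10^5)$,*

$$\max_h\,\big(R(h)-\hat R(h)\big)\ge\frac{\min\{p,\rho(m/d,p)\}}{4000}.$$

*(ii) There are $2^d$ classifiers, all of risk at least $\rho(m/d,0)/200$, such that with probability at least $1/2$ one of them makes no training error.*

*(iii) Given an integer $1\le b\le m/2$ and $p\in(0,1/2]$, there is a classifier of risk at most $p$ such that $R(h)-\hat R(h)\ge pb/(2m)$ with probability at least $\frac1{20}\min\{1,\frac mb\beta(b)\}$.*

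**Theorem 4 (β-mixing PAC-Bayes bound).** *Suppose the process obeys β. Fix $P$, an integer $1\le b\le m$ and $\delta\in(0,1)$, and let $L=\ln(6J^2/\delta)$. With probability at least $1-\delta-\frac mb\beta(b)$,*

$$\forall Q,\quad e_Q-\hat e_Q\le24\,\rho\!\left(\frac m{\mathrm{KL}+L},\,e_Q\right)+6\,e_Q\,\frac{bL}m.\tag{3}$$

The proofs are in Sections 3.3 and 3.4. We first compare the statements.

- **The complexity term is optimal.** Under the uniform prior on $2^d$ classifiers, every posterior has $\mathrm{KL}\le d$. Also $e_Q-\hat e_Q\le e_Q$ always. Parts (i) and (ii) therefore match the first term of (3), up to a universal constant, once $\mathrm{KL}\ge L$.
- **The block length no longer multiplies $\mathrm{KL}$.** Bounds (1) and (3) pay essentially the same failure probability $\frac mb\beta(b)$. In (3), the block length $b$ appears only in a term free of $\mathrm{KL}$.
- **The confidence terms are nearly optimal.** By (i) and the union bound, some fixed classifier has the stated gap with probability $e^{-O(d)}$. So $\ln(1/\delta)$ is needed in the first term. Part (iii) matches the second term up to the factor $L$. We do not settle this factor, nor the $\ln\ln m$ inside $L$.

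### 3.2 Burst Processes

**Definition 5 (Burst process).** Take three independent IID sequences indexed by $\mathbb Z$: lengths $T_s\in\{0,\dots,a\}$, marks $M_s$ and fillers $U_s$. Burst $s$ *covers* the times $s,\dots,s+T_s-1$. Set $Z_t=M_s$, where $s$ is the latest burst covering $t$. If no burst covers $t$, set $Z_t=U_t$.

This process is stationary. We write $T$ for a generic length.

**Lemma 6.** *The β-coefficient of a burst process at lag $k$ is at most $2\,\mathbb E(T-k)_+$. Its φ-coefficient vanishes for $k\ge a$. If $T\in\{0,a\}$, its φ-coefficient is at most $\mathbb P(T=0)^k$.*

*Proof.* The probability that some burst $s\le0$ covers a time $t\ge k$ is at most $\sum_{i>k}\mathbb P(T\ge i)=\mathbb E(T-k)_+$. Outside this event, $(Z_t)_{t\ge k}$ equals the sequence built from the bursts $s\ge1$ alone, which is independent of $\mathcal F_0$. Substituting this sequence in both the joint law and the product law gives the first claim. For $k\ge a$ the event is empty, which gives the second.

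Now let $T\in\{0,a\}$, and let $E$ be the event that $T_s=a$ for some $1\le s\le k$. On $E$, no burst $s\le0$ is visible from time $k$ on. So for $B\in\sigma(Z_t:t\ge k)$, both $E$ and $B\cap E$ are independent of $\mathcal F_0$. Hence $|\mathbb P(B\mid A)-\mathbb P(B)|\le\mathbb P(E^c)$ for $A\in\mathcal F_0$. ∎

**Lemma 7.** *Let $d\ge4$. Take marks $(I_s,\xi_s)$ uniform on $\{1,\dots,d\}\times\{\pm1\}$ and the constant filler $(0,+1)$. Let $\mathcal H$ consist of the $2^d$ maps $h:\{0,\dots,d\}\to\{\pm1\}$ with $h(0)=+1$. Suppose that $\mathbb ET\le1/2$ and $a^2d\le4m\sigma^2$, where $\sigma^2=\mathbb ET^2$. Then all risks are at most $\mathbb ET/2$, and*

$$\mathbb P\left(\max_h\big(R(h)-\hat R(h)\big)\ge\frac\sigma{480}\sqrt{\frac dm}\right)\ge\frac d{d+4\cdot10^5}.$$

*Proof.* Every $h$ has risk $\frac12\mathbb P(\text{time }1\text{ is covered})\le\mathbb ET/2$. Since $\sigma^2\le a/2$, we have $a\le2m/d\le m/2$. So at most $3m/2$ indices $s$ can affect the sample, and the sums below range over these.

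Let $N_s\le T_s$ be the number of sample times at which burst $s$ is visible. It depends on the lengths only. Put $W_i=\sum_sN_s\xi_s\mathbb I_{I_s=i}$. Then

$$m\hat R(h)=\frac12\sum_sN_s-\frac12\sum_{i=1}^dh(i)W_i.$$

Hence $G=m\max_h(R(h)-\hat R(h))$ has mean $\frac d2\mathbb E|W_1|$.

*The mean.* Let $u=m\sigma^2/d$, so that $a^2\le4u$. Consider the indices $1\le s\le m-a+1$, of which there are at least $m/2$. Given $T_s$, each time covered by burst $s$ is covered by a later burst with probability at most $\mathbb ET\le1/2$. Thus $\mathbb E[N_s\mid T_s]\ge T_s/2$ and $\mathbb EN_s^2\ge\sigma^2/4$. This gives $\mathbb EW_1^2\ge u/8$. Averaging first over the signs, we also get

$$\mathbb EW_1^4\le3\,\mathbb E\Big(\sum_sT_s^2\,\mathbb I_{I_s=1}\Big)^2\le3\Big(\tfrac94u^2+\tfrac32a^2u\Big)\le25u^2.$$

By Hölder's inequality, $\mathbb E|W_1|\ge(\mathbb EW_1^2)^{3/2}(\mathbb EW_1^4)^{-1/2}\ge\sqrt u/120$. Therefore $\mathbb EG\ge\sigma\sqrt{md}/240$.

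*The variance.* Replacing $(T_s,M_s)$ by an independent copy $(T_s',M_s')$ changes at most $\max(T_s,T_s')$ sample points, and changes $G$ by at most that number. The Efron–Stein inequality gives $\operatorname{Var}G\le\frac32m\sigma^2$. Cantelli's inequality with deviation $\sigma\sqrt{md}/480$ concludes the proof. ∎

### 3.3 Proof of Theorem 3

Put $n=m/d$.

**Part (i).** Let $a$ be the largest integer with $a\le n\min\{p,\beta(a-1)\}$. The value $a=1$ qualifies because $p\ge1/n$. Write $V=V_a(p)$. Then $V\ge a^2/n$, and maximality gives

$$\min\{p,\beta(a)\}<\frac{a+1}n\le2\sqrt{V/n}.$$

Consequently,

$$\min\{p,\rho(n,p)\}\le4\sqrt{V/n}.\tag{4}$$

Let $g(k)=\min\{p,\beta(k)\}$ for $k<a$ and $g(k)=0$ otherwise. Put $g_j=g(2^j-1)$ and define

$$\mathbb P(T=2^j)=2^{-j-1}(g_j-g_{j+1})\qquad(j\ge0),$$

with the remaining mass at $0$. Then $T\le a$ and $\mathbb ET=p/2$. Telescoping gives $\mathbb E[T\,\mathbb I_{T>k}]\le g(k)/2$, so the burst process obeys β by Lemma 6. Summation by parts gives

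$$\sigma^2=\frac12\sum_j2^j(g_j-g_{j+1})\ge\frac14\sum_j2^jg_j\ge\frac V4.$$

Hence $a^2d\le mV\le4m\sigma^2$. Lemma 7 and (4) prove the claim.

**Part (ii).** Let $a$ be the largest integer with $a\le n\beta(a-1)$. Maximality gives $\rho(n,0)\le3a/n$. Take $T=a$ with probability $w=1/(16n)$, and $T=0$ otherwise. Since $2wa\le\beta(a-1)$, the process obeys β.

Inputs lie in $\{\pm1\}^{2^d}$, all labels are $+1$, and the classifiers are the coordinate maps. Marks have uniform inputs, and the filler has the all-ones input. Every risk equals

$$\tfrac12\big(1-(1-w)^a\big)\ge wa/4\ge\rho(n,0)/200.$$

The expected number of bursts meeting the sample is at most $2mw=d/8$. So with probability at least $3/4$ there are at most $d/2$ of them. Given such lengths, the classifiers are error-free independently, each with probability at least $2^{-d/2}$. The probability that none is error-free is at most $\exp(-2^{d/2})\le e^{-4}$.

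**Part (iii).** Let $\varepsilon=\frac12\min\{1,\frac mb\beta(b)\}$. Take $T=b$ with probability $\varepsilon/m$, and $T=0$ otherwise. By Lemma 6 the process obeys β. Let $h$ be correct on every mark and wrong on a filler with probability $p$. Then $p(1-\frac b{2m})\le R(h)\le p$.

With probability at least $1-e^{-\varepsilon/2}\ge0.4\,\varepsilon$, a whole burst lies inside the sample. Given such lengths, the number of errors is binomial with mean at most $p(m-b)$. By Lemma 16 it is at most its mean with probability at least $1/4$. In that case $R(h)-\hat R(h)\ge pb/(2m)$. ∎

### 3.4 Proof of Theorem 4

We use long blocks to obtain the confidence level and short blocks to pay for complexity.

**Long blocks.** Cut $\{1,\dots,m\}$ into consecutive blocks of length $b$, the last possibly shorter, and color them alternately with two colors. By Lemma 13, we may assume that blocks of the same color are independent, at a total cost of at most $\frac mb\beta(b)$ in probability. Fix one color, with blocks $B_j$, and let

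$$D_j(h)=\sum_{t\in B_j}\big(R(h)-r(h,Z_t)\big).$$

**Short blocks.** Fix powers of two $a\le x\le m$, and let $\lambda=1/(2x)$. Cut each $B_j$ into short blocks of length $a$, the last possibly shorter. Apply Lemma 13 separately to the odd and the even short blocks of $B_j$, independently for different $j$. This gives variables $Z_t^*$ and corresponding sums $D_j^*(h)$. The number $N_j$ of times $t\in B_j$ with $Z_t^*\ne Z_t$ has mean at most $|B_j|\beta(a)$.

The covariance of the losses of $h$ at lag $k$ is at most $\min\{R(h),\beta(k)\}$. So the sum over a short block $I$ has variance at most $2|I|V_a(R(h))$. We apply Cauchy–Schwarz to the two parities and use $e^y\le1+y+y^2$ for $y\le1$. This yields

$$\mathbb E\,e^{\lambda D_j^*(h)}\le\exp\big(4\lambda^2|B_j|V_a(R(h))\big).\tag{5}$$

**Discarding badly coupled long blocks.** Let $\theta=m\beta(a)/L$ and $G_j=\mathbb I_{N_j\le\theta}$. By Markov's inequality, $\sum_j\mathbb P(G_j=0)\le L$. Since losses are nonnegative,

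$$D_j(h)\le G_jD_j^*(h)+G_jN_j+(1-G_j)\,bR(h).\tag{6}$$

A sum of independent $[0,1]$-valued variables with total mean at most $L$ exceeds $3L$ with probability at most $e^{(e-1)L-3L}\le e^{-L}$. Apply this to $1-G_j$ and to $G_jN_j/\theta$. (If $\theta=0$, all $N_j$ vanish and there is nothing to prove.) With probability at least $1-2e^{-L}$,

$$\sum_j(1-G_j)\le3L,\qquad\sum_jG_jN_j\le3m\beta(a).\tag{7}$$

Neither event involves $h$.

Next, $\mathbb Ee^{\lambda G_jD_j^*(h)}\le\mathbb Ee^{\lambda D_j^*(h)}+\mathbb P(G_j=0)$. With (5) and independence, this gives

$$\mathbb E\exp\Big(\lambda\sum_jG_jD_j^*(h)-4\lambda^2mV_a(R(h))\Big)\le e^L.$$

By Lemma 14 and the concavity of $V_a$, with probability at least $1-e^{-L}$,

$$\forall Q,\quad\mathbb E_{h\sim Q}\sum_jG_jD_j^*(h)\le\frac{2mV_a(e_Q)}x+2x(\mathrm{KL}+2L).\tag{8}$$

**Choosing the parameters.** A union bound over both colors and all pairs $(a,x)$ costs at most $6J^2e^{-L}=\delta$. Write $n=m/(\mathrm{KL}+L)$. By (6), (7) and (8), for all $Q$ and all these pairs,

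$$e_Q-\hat e_Q\le\frac{4V_a(e_Q)}x+\frac{8x}n+6\beta(a)+6e_Q\frac{bL}m.$$

Take any integer $a_0\ge1$. Put $V=V_{a_0}(e_Q)$ and $\rho_0=\sqrt{V/n}+a_0/n+\beta(a_0)$. Let $a$ and $x$ be $a_0$ and $\max\{a_0,\sqrt{nV}\}$, each rounded up to a power of two. Then $V_a(e_Q)\le2V$.

If $x\le m$, the first three terms sum to at most $24\rho_0$. If $x>m$, then $2\rho_0\ge x/n>1$, and $24\rho_0$ bounds the gap trivially. Taking the infimum over $a_0$ gives (3). ∎

## 4. Optimal Bounds for φ-Mixing Processes

### 4.1 Lower and Upper Bounds

For a profile φ that is not identically $1$, define

$$\tau^*=\min_{a\ge1}\frac a{1-\varphi(a)}.$$

Choosing $a=\max\{1,\lceil2\sum_{k\ge1}\varphi(k)\rceil\}$ shows that $\tau^*\le2(1+2\sum_{k\ge1}\varphi(k))$ when the series converges. But $\tau^*$ is finite even when the series diverges.

**Theorem 8 (φ-mixing lower bound).** *For every such profile and every integer $4\le d\le m/\tau^*$, there are a process obeying φ and $2^d$ classifiers such that, with probability at least $d/(d+4\cdot10^5)$,*

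$$\max_h\big(R(h)-\hat R(h)\big)\ge\frac1{2000}\sqrt{\frac{\tau^*d}m}.$$

*Proof.* Let $a=\max\{1,\lfloor\tau^*/4\rfloor\}$, so that $\tau^*/8\le a\le\tau^*$. Take $T=a$ with probability $1/(2a)$, and $T=0$ otherwise. By Lemma 6, the φ-coefficient vanishes at lags $k\ge a$. At lags $1\le k<a$ it is at most

$$e^{-k/(2a)}\le1-\frac k{4a}\le1-\frac k{\tau^*}\le\varphi(k),$$

where the last step is the definition of $\tau^*$. Lemma 7 applies with $\sigma^2=a/2\ge\tau^*/16$. ∎

The upper bound involves the variance of a single classifier,

$$v(h)=\max_{0\le j<J}2^{-j}\operatorname{Var}\Big(\sum_{t=1}^{2^j}r(h,Z_t)\Big),\qquad v_Q=\mathbb E_{h\sim Q}v(h).$$

If $\varphi(k)\to0$, then $v_Q\le e_Q\,m^{o(1)}$, uniformly over the processes obeying φ (Lemma 17).

**Theorem 9 (φ-mixing PAC-Bayes bound).** *Suppose the process obeys φ. Fix a lag $a$ with $\eta=1-\varphi(a)>0$, and put $\tau=a/\eta$. Fix $P$ and $\delta\in(0,1)$, and write $K=\mathrm{KL}+\ln(4/\delta)$. With probability at least $1-\delta$, for all $Q$,*

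$$e_Q-\hat e_Q\le50\left[\sqrt{\min\Big\{1,\frac{e_Q}{\eta^2}\Big\}\frac{\tau K}m}+\frac{\tau K}m\right]+\frac{12J^2}{\eta^{3/2}}\sqrt{\frac{v_Q\ln(4J/\delta)}m}.\tag{9}$$

The proof is in Section 4.2. Together, the two theorems identify the best coefficient of $\mathrm{KL}$.

**Corollary 10.** *Let $\varphi(k)\to0$. Call $c$ admissible if there is a sequence $A_m=m^{o(1)}$ with the following property: for every process obeying φ, all $\mathcal H$, $P$, $m$ and all $\delta\le1/2$, with probability at least $1-\delta$,*

$$\forall Q,\quad|\hat e_Q-e_Q|^2\le\frac{c\,\mathrm{KL}+A_m\ln(1/\delta)}m.$$

*The infimum of the admissible $c$ lies between two universal positive multiples of $\tau^*$. The lower bound persists if any $A_m=o(m)$ is allowed.*

*Proof.* Apply Theorem 9 with $\tau=\tau^*$ to the losses $r$ and $1-r$, each with confidence parameter $\delta/2$. The gap is at most $1$, so the bracket in (9) may be replaced by $2\sqrt{\tau^*K/m}$. Squaring and using Lemma 17 gives the upper bound.

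For the lower bound, use Theorem 8 with $d=\lfloor m/\tau^*\rfloor$, the uniform prior and $\delta=1/2$. Letting $m\to\infty$ gives $c\ge\tau^*/2000^2$. ∎

### 4.2 Proof of Theorem 9

**Reduction to a finite class.** The loss is measurable with respect to a countably generated σ-field on $\mathcal H$, to which we restrict $P$ and $Q$. Let $\Pi_k$ be increasing finite partitions generating it. Treat each cell of positive prior mass as one classifier, with the $P$-averaged loss. By convexity, its value of $v$ is at most the average of $v$ over the cell.

The finite case then gives (9) for all $Q$ with $\Pi_k$-measurable density, on events that decrease with $k$ and have probability at least $1-\delta$. Given $Q\ll P$, the posteriors with densities $\mathbb E_P[dQ/dP\mid\Pi_k]$ converge to $Q$ in total variation and have no larger divergence from $P$. So (9) holds for all $Q$ on the intersection of these events.

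From now on $\mathcal H$ is finite.

**Lemma 11.** *Let $Y_t=f(Z_t)$ with $|f|\le c$. Suppose that $x\ge0$ satisfies*

$$\mathbb P\Big(\max_{k\le n}\,(Y_1+\dots+Y_k)>x\Big)\le\eta/2.$$

*Then $\mathbb E[Y_1+\dots+Y_k\mid\mathcal F_0]\le2\tau c+2x/\eta$ almost surely, for every $k\le n$.*

*Proof.* Let $y\in[0,nc]$ be the largest essential supremum of these conditional expectations over $0\le k\le n$. For $k<a$ the sum is at most $ac$.

For $k\ge a$, let $\theta$ be the first $t\in[a,k]$ with $Y_a+\dots+Y_t>x$, and let $\theta=k$ if there is none. Then $Y_1+\dots+Y_\theta\le ac+x$. The event $\{\theta<k\}$ belongs to $\sigma(Z_t:t\ge a)$ and has probability at most $\eta/2$. Hence

$$\mathbb P(\theta<k\mid\mathcal F_0)\le\eta/2+\varphi(a)=1-\eta/2.$$

On $\{\theta=t\}\in\mathcal F_t$, stationarity gives $\mathbb E[Y_{t+1}+\dots+Y_k\mid\mathcal F_t]\le y$. Therefore $y\le ac+x+(1-\eta/2)y$, which is the claim. ∎

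Define vectors $X_t\in\mathbb R^{\mathcal H}$ by $X_t(h)=R(h)-r(h,Z_t)$, and let $S_n=X_1+\dots+X_n$. Put

$$\Sigma=\sum_{j=0}^{J-1}2^{-j}\operatorname{Cov}(S_{2^j}),\qquad B=(2/\eta)^{3/2}\sqrt J.$$

By Cauchy–Schwarz, every $w\in\mathbb R^{\mathcal H}$ satisfies

$$|(\Sigma^{1/2}w)(h)|\le\sqrt{\Sigma_{hh}}\,\|w\|_2\le\sqrt{Jv(h)}\,\|w\|_2.\tag{10}$$

**Lemma 12 (Cube and ellipsoid).** *For each $n\le m$ there are $\mathcal F_0$-measurable vectors $\nu$ and $w$ such that, almost surely,*

$$\mathbb E[S_n\mid\mathcal F_0]=\nu+\Sigma^{1/2}w,\qquad\|\nu\|_\infty\le2\tau,\qquad\|w\|_2\le B\sqrt n.$$

*Proof.* Fix $u\in\mathbb R^{\mathcal H}$. Each initial segment of $\{1,\dots,n\}$ is a disjoint union of at most $J$ dyadic intervals. There are at most $n2^{-j}$ dyadic intervals of length $2^j$ inside $\{1,\dots,n\}$. Cauchy–Schwarz and stationarity give the Rademacher–Menshov bound

$$\mathbb E\max_{k\le n}\langle u,S_k\rangle^2\le Jn\,u^\top\Sigma u.$$

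Apply Lemma 11 to $Y_t=\langle u,X_t\rangle$, with $c=\|u\|_1$ and $x=(2Jn\,u^\top\Sigma u/\eta)^{1/2}$. We obtain

$$\big\langle u,\mathbb E[S_n\mid\mathcal F_0]\big\rangle\le2\tau\|u\|_1+B\sqrt n\,\|\Sigma^{1/2}u\|_2.$$

Almost surely this holds for all rational $u$, and hence for all $u$. The right-hand side is the support function of the compact convex set

$$[-2\tau,2\tau]^{\mathcal H}+\{\Sigma^{1/2}w:\|w\|_2\le B\sqrt n\}.$$

So $\mathbb E[S_n\mid\mathcal F_0]$ belongs to this set. Taking the feasible $w$ of least norm makes the choice measurable. ∎

**Dyadic decomposition.** Let $t_j$ be the largest multiple of $2^j$ strictly below $t$. Put

$$\pi(h)=\min\{1,R(h)/\eta^2\}.$$

Let $\ell=2^{j(h)}$ be the largest power of two not exceeding $\min\{\tau/\pi(h),2m\}$. Then $\lceil m/\ell\rceil\le1+2m\pi(h)/\tau$. Telescoping gives

$$S_m(h)=F(h)+\sum_{j\ge j(h),\ 2^j<m}\Delta_j(h)+\mathbb E[S_m(h)\mid\mathcal F_0],\tag{11}$$

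where

$$F(h)=\sum_{t=1}^m\big(X_t(h)-\mathbb E[X_t(h)\mid\mathcal F_{t_{j(h)}}]\big),\qquad\Delta_j=\sum_{t=1}^m\big(\mathbb E[X_t\mid\mathcal F_{t_j}]-\mathbb E[X_t\mid\mathcal F_{t_{j+1}}]\big).$$

A term of $\Delta_j$ vanishes unless $t_j$ is an odd multiple $s$ of $2^j$. There are at most $m2^{-j}$ such $s$ in $[1,m)$. For each of them, Lemma 12 and stationarity give

$$\mathbb E\Big[\sum_{s<t\le\min(s+2^j,m)}X_t\ \Big|\ \mathcal F_s\Big]=\nu_s+\Sigma^{1/2}w_s,\qquad\|\nu_s\|_\infty\le2\tau,\quad\|w_s\|_2\le B2^{j/2}.$$

Thus $\Delta_j=C_j+\Sigma^{1/2}W_j$, where

$$C_j=\sum_s\big(\nu_s-\mathbb E[\nu_s\mid\mathcal F_{s-2^j}]\big),\qquad W_j=\sum_s\big(w_s-\mathbb E[w_s\mid\mathcal F_{s-2^j}]\big).$$

Both are sums of martingale differences. We also split the last term of (11) by Lemma 12. Its cube part is at most $2\tau$.

**The ellipsoid parts.** The increments of $W_j$ have norm at most $2B2^{j/2}$. By Lemma 15 and a union bound over at most $J$ levels, with probability at least $1-\delta/2$,

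$$\forall j,\quad\|W_j\|_2\le B\sqrt{8m\ln(4J/\delta)}.$$

The vector $w$ from the last term of (11) has norm at most $B\sqrt m$. By (10), the ellipsoid parts together contribute at most

$$4JB\sqrt{m\ln(4J/\delta)}\,\sqrt{Jv(h)}\le\frac{12J^2}{\eta^{3/2}}\sqrt{m\,v(h)\ln(4J/\delta)}\tag{12}$$

to $S_m(h)$. This holds for all $h$ simultaneously and does not involve the prior.

**The remaining parts.** Say that a variable $Y$ has *parameter* $\gamma$ if $\mathbb Ee^{\lambda Y}\le e^{\lambda^2\gamma^2/2}$ for all $\lambda\ge0$. By convexity of the exponential, parameters add under arbitrary dependence. This is the device behind the chromatic bounds.

By Hoeffding's lemma, $C_j(h)$ has parameter $2\tau\sqrt{m2^{-j}}$. These parameters sum over $j\ge j(h)$ to at most $7\tau\sqrt{m/\ell}$.

To treat $F(h)$, we first show that, given the past, the expected total loss of $h$ over the next $\ell$ or fewer steps is at most $6\tau$. If $\pi(h)=1$, this is clear because $\ell\le\tau$. Otherwise, apply Lemma 11 to $Y_t=r(h,Z_t)$ with $x=2\ell R(h)/\eta$, which Markov's inequality permits. The resulting bound is $2\tau+4\ell\pi(h)\le6\tau$.

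Now let $Y\ge0$ be the total loss on one block of length at most $\ell$, and let $\mathcal F$ be the past of that block. Expanding the square and conditioning at the earlier index of each product gives

$$\mathbb E[Y^2\mid\mathcal F]\le6\tau(1+12\tau)\le81\tau^2.$$

Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the variable $\mathbb E[Y\mid\mathcal F]-Y$ has parameter $9\tau$ conditionally on $\mathcal F$. The sum $F(h)$ consists of $\lceil m/\ell\rceil$ such martingale differences, so it has parameter $9\tau\sqrt{\lceil m/\ell\rceil}$.

Consequently $M(h)=F(h)+\sum_{j\ge j(h),\,2^j<m}C_j(h)$ has parameter $\gamma(h)$, where

$$\gamma(h)^2=256\,\tau\big(2m\pi(h)+\tau\big).$$

**Change of measure.** The tail bound $\mathbb P(M(h)>y)\le e^{-y^2/(2\gamma(h)^2)}$ integrates to

$$\mathbb E\exp\frac{M(h)_+^2}{4\gamma(h)^2}\le2.$$

By Lemma 14, with probability at least $1-\delta/2$, every $Q$ satisfies $\mathbb E_Q[M_+^2/\gamma^2]\le4K$. By Cauchy–Schwarz,

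$$\mathbb E_QM\le2\sqrt{K\,\mathbb E_Q\gamma^2}\le46\sqrt{\tau mK\,\mathbb E_Q\pi}+32\tau\sqrt K.$$

Add the cube part $2\tau$ of the last term of (11), and the $Q$-average of (12). We have $K\ge1$, $\mathbb E_Q\pi\le\min\{1,e_Q/\eta^2\}$ and $\mathbb E_Q\sqrt v\le\sqrt{v_Q}$. Dividing by $m$ gives (9). ∎

## 5. Applications

### 5.1 IID Case

If $\beta(k)=0$ for $k\ge1$, then $\rho(n,p)=\sqrt{p/n}+1/n$. Theorem 4 with $b=1$ recovers the usual IID rates.

### 5.2 Polynomial and Geometric β-Mixing

Let $\beta(k)=(k+1)^{-\alpha}$. For $n\ge1$, with constants depending on α,

$$\rho(n,p)\asymp\begin{cases}n^{-\alpha/(\alpha+1)},&\alpha<1,\\[2pt]\sqrt{p^{1-1/\alpha}/n}+n^{-\alpha/(\alpha+1)},&\alpha>1.\end{cases}$$

The condition on δ in (1) forces $\mu=O(m^{\alpha/(\alpha+1)})$. That bound therefore stops giving a vanishing gap once $\mathrm{KL}$ reaches this order. At fixed confidence, Theorem 4 gives a vanishing gap whenever $\mathrm{KL}=o(m)$.

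For $\hat e_Q=0$, choose $b=\lfloor m/(12L)\rfloor$, so that the last term of (3) is at most $e_Q/2$. Since $V_a(p)\le ap$, we get $e_Q=O\big(\rho(m/(\mathrm{KL}+L),0)\big)$, which matches Theorem 3(ii). For fixed δ and $\ln m\le\mathrm{KL}\le m/2$, the guaranteed risks have the following orders.

| Profile | Bound (1) | Optimal bound |
|---|---|---|
| $(k+1)^{-\alpha}$ | $\mathrm{KL}\cdot m^{-\alpha/(\alpha+1)}$ | $(\mathrm{KL}/m)^{\alpha/(\alpha+1)}$ |
| $e^{-k}$ | $(\mathrm{KL}/m)\ln m$ | $(\mathrm{KL}/m)\ln(m/\mathrm{KL})$ |

Even geometric β-mixing thus rules out the IID rate $\mathrm{KL}/m$.

### 5.3 Slow φ-Mixing

Let $\varphi(k)\to0$ at any speed, and choose $a$ with $\varphi(a)\le1/2$. At fixed δ, Theorem 9 and Lemma 17 show that $\hat e_Q=0$ implies

$$e_Q=O(a\,\mathrm{KL}/m)+m^{-1+o(1)}.$$

For $\mathrm{KL}=m^c$ with $0<c<1$, arbitrarily slow φ-mixing therefore guarantees a better rate than geometric β-mixing.

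Complexity and confidence really do need different coefficients. Let the data be drawn independently given a stationary symmetric two-state Markov chain that switches with probability $1/N$, where $N\ge2$. This process obeys $\varphi(k)=\frac12(1-2/N)^k$ for $k\ge1$, so $\tau^*\le2$.

A classifier that errs exactly in one of the two states has $m\operatorname{Var}\hat R(h)\to(N-1)/4$. The coefficient of $\ln(1/\delta)/m$ must then be at least of order $N$. Bound (2) gives $\mathrm{KL}/m$ a coefficient of order $N^2$, and any bound with a single effective sample size gives it order at least $N$. In Theorem 9 this coefficient is a universal constant.

## 6. Conclusion

The complexity terms in the two mixing bounds of Ralaivola et al. can be reduced to $\rho(m/\mathrm{KL},e_Q)$ under β-mixing and to $\sqrt{\tau^*\mathrm{KL}/m}$ under φ-mixing. Burst processes show that only constant factors remain to be gained.

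The terms free of $\mathrm{KL}$ are less precisely determined. The second term of (3) exceeds our lower bound by the factor $L$, and we do not claim that the powers of $J$ and η in (9) are optimal. We have also made no attempt to optimize the numerical constants.

## Appendix: Technical Lemmas

**Lemma 13 (Berbee, 1979; see Doukhan et al., 1995).** *Let $U_1,\dots,U_N$ take values in standard Borel spaces. Suppose that the β-coefficient between $(U_1,\dots,U_{i-1})$ and $U_i$ is at most ε for each $i$. On an enlarged space there are independent $U_1^*,\dots,U_N^*$ such that $U_1^*=U_1$, each $U_i^*$ has the law of $U_i$, and $\mathbb P(U_i^*\ne U_i)\le\varepsilon$.*

**Lemma 14 (Change of measure).** *Let $Y(h)$ be jointly measurable random variables with $\mathbb Ee^{Y(h)}\le A$ for every $h$. With probability at least $1-\delta$, every $Q$ satisfies $\mathbb E_QY\le\mathrm{KL}+\ln(A/\delta)$.*

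*Proof.* Combine the Donsker–Varadhan inequality $\mathbb E_QY\le\mathrm{KL}+\ln\mathbb E_Pe^Y$ with Markov's inequality. ∎

**Lemma 15 (Pinelis, 1994, Theorem 3.5).** *If $W$ is a sum of martingale differences in a Hilbert space, with norms bounded by constants $c_i$, then $\mathbb P(\|W\|\ge y)\le2\exp(-y^2/(2\sum_ic_i^2))$.*

**Lemma 16.** *A binomial variable with success probability $p\le1/2$ is at most its mean with probability at least $1/4$.*

*Proof.* Greenberg and Mohri (2014) show that a $\mathrm{Bin}(N,q)$ variable with $q>1/N$ is at least its mean with probability greater than $1/4$. For $N\ge3$, apply this with $q=1-p$. For $N\le2$, the value $0$ has probability at least $1/4$. ∎

The last lemma is a classical estimate (Ibragimov, 1975).

**Lemma 17.** *There is a universal constant $C$ such that, for every process obeying φ,*

$$v(h)\le C\,R(h)\prod_{j<J}\Big(1+2\sqrt{\varphi(\lceil2^{j/4}\rceil)}\Big).$$

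*If $\varphi(k)\to0$, the product is $m^{o(1)}$.*

*Proof.* Square-integrable variables separated by lag $g$ have correlation at most $2\sqrt{\varphi(g)}$ (Bradley, 2005, inequality (1.13)). Shifting the second half of $S_{2n}(h)$ by $g$ steps gives

$$\|S_{2n}(h)\|_{L^2}\le\sqrt{2+4\sqrt{\varphi(g)}}\ \|S_n(h)\|_{L^2}+2g\sqrt{R(h)}.$$

Take $n=2^j$ and $g=\lceil2^{j/4}\rceil$, divide by $\sqrt{2n}$, and iterate. The additive terms form a convergent series. ∎
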